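\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\uL}{\underline{\Lambda}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

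\title{\bf\Large Sharp Dependence on the Design in Total Variation Regularized Tensor-on-scalar Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation regularized tensor-on-scalar regression (TVTR), due to Liu, Yan, Merikangas and Shou, regresses curves or images with $M$ entries on $p$ covariates observed on $n$ subjects. The remainder in its known oracle inequality ignores the design. We prove an oracle inequality that accounts for it, for every full-rank design and connected graph, and we give lower bounds. For curves, TVTR is minimax up to a universal constant for every design. Over a total variation ball of radius $V$, in an explicit range, the risk has order $\sigma^2p+(\sigma^4\nu MV^2)^{1/3}$, where $\nu$ is the first Dirichlet eigenvalue of a zonotope built from the design. For images, the tuning parameter is governed by $w\sqrt{L/8\pi}$ and $rL^{3/4}$, where $w$ and $r$ are a Gaussian width and a radius attached to the design and $L$ is logarithmic in $M$. This bound is sharp within a factor of order $\sqrt{\log 2p}$, and the constant $8\pi$ is exact. For Gaussian designs with $\sqrt L\ll p\ll n$, the optimally tuned worst-case risk is asymptotic to $\frac14\sigma V\sqrt{pL/n}$.
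\end{abstract}

\section{Introduction}

Many biomedical studies record a whole curve or image for each participant, such as a day of accelerometer readings or a brain scan, and ask how it varies with scalar covariates. For this task Liu, Yan, Merikangas and Shou \cite{LYMS} proposed TVTR, which adds to the least squares loss the total variation (TV) of every subject's fitted mean. Their main statistical result, Theorem~2 of \cite{LYMS}, is an oracle inequality. For $n$ subjects, noise level $\sigma$ and a graph with $M$ vertices and $m$ edges, it uses the tuning parameter $\lambda=\rho\sigma\sqrt{\log(mnM/\delta)}$. Here $\rho$ has order $\sqrt M$ for curves and $\sqrt{\log M}$ for images. The bound charges order $\lambda$ for each unit of variation, or order $\lambda^2$ for each jump of each subject. The design does not enter these charges, so the guarantee per subject does not improve when subjects are added.

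One line of earlier work treats a single noisy signal. On a chain, TV de-noising attains the cube-root minimax rate \cite{MvdG,DJ}, and the upper bound extends to all connected graphs \cite{PSST}. H\"utter and Rigollet \cite{HR} proved the oracle inequality on which \cite{LYMS} is modeled. On planar grids it is minimax up to logarithms \cite{SWT}. Zhang \cite{Zh} recently obtained finer planar bounds for signals that are constant on rectangles. For vector-valued signals there are oracle inequalities with Euclidean group penalties \cite{VLKC}, and there are rates for curves in metric spaces \cite{LM}. The penalty of TVTR measures jumps in a non-Euclidean norm that depends on the design, and these results do not determine the effect of that norm.

Another line concerns the size of planar noise. The orders $\log^{1/2}$ and $\log^{3/4}$ come from the matching theorems of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} and of Leighton and Shor \cite{LS}. Ding and Wirth \cite{DW} give the Gaussian lattice form of the second. Leading constants for scalar noise were obtained in \cite{AST,AGGT,COP}.

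Our contribution has three parts. First, we prove an oracle inequality in which the design enters through geometric quantities of its column space. Second, for curves we determine the minimax risk for every design, up to universal constants, and show that TVTR attains it. Third, for images we bound the noise in an arbitrary norm with the exact leading constant, and we prove lower bounds that hold even when the tuning parameter depends on the data. These give the exact asymptotic worst-case risk for Gaussian designs with many covariates. No novelty is claimed for the orders obtained with a single covariate.

Several ideas are borrowed. Bounding a de-noising risk by the distance from the noise to a convex set is the method of \cite{OH}. For curves we use the link between small ball probabilities and entropy found by Kuelbs and Li \cite{KL}. The scalar form of our eigenvalue bound appears, for Brownian taut strings, in \cite{LiS}. For images we reveal the noise from coarse to fine scales and add divergence-free corrections, a mechanism developed for scalar noise and finite moments in \cite{AGGT}. Anisotropic rescaling within an iteration over scales appears in \cite{COP}, and stretching the lattice before applying \cite{DW} appears in \cite{Zh}. What we add to these is that only two adaptively chosen channels need correction at each scale and location, whatever the norm and the dimension.

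Section~\ref{sec:prep} collects notation and known tools, and Section~\ref{sec:model} describes the model. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:disc}. All proofs are in the supplementary material.

\section{Preparations}\label{sec:prep}

\subsection{Notations and Operations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\bB$ for its unit ball and $\dist$ for its distance. The norm $\|\cdot\|_{\ell_1}$ is taken entrywise. A matrix $\Theta$ has columns $\Theta_x$, and $\overline\Theta$ is obtained by replacing each column with the average column. The letter $g$ denotes a standard Gaussian vector or matrix. Positive universal constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants. We put $\|\xi\|_{\sg}=\inf\{t>0:\E e^{|\xi|^2/t^2}\le2\}$. Finally, $\sN(\cC,\cC')$ is the least number of translates of $\cC'$ that cover $\cC$.

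We use the following classical facts.
\begin{itemize}
\item[(F1)] For Lipschitz $f$, $\Var f(g)\le\E|\nabla f(g)|^2$ and $\E e^{f(g)-\E f(g)}\le\E e^{\pi^2|\nabla f(g)|^2/8}$. If $f$ is $a$-Lipschitz, then $\E e^{f(g)-\E f(g)}\le e^{a^2/2}$. See \cite{Pi}.
\item[(F2)] Translating a symmetric convex set cannot increase its measure under a centered Gaussian law \cite{An}.
\item[(F3)] For a closed set $\cC$, $\E\dist(g,\cC)^2\le-2\log\bP(g\in\cC)$. This is the transportation inequality of \cite{Ta96} applied to the law of $g$ conditioned on $\cC$.
\item[(F4)] For a symmetric convex body $\cC$ with polar $\cC^\circ$, in any dimension, $\log\sN(\cC^\circ,\bB)\le C\log\sN(\bB,c\,\cC)$ and $\log\sN(\bB,\cC)\le C\log\sN(\cC^\circ,c\,\bB)$ \cite{AMS}.
\end{itemize}

\subsection{TV de-noising}
Fix a connected graph with vertex set $\cV$, $|\cV|=M\ge2$, and $m$ edges. Its incidence matrix $D\in\bR^{M\times m}$ has a column $d_e=\delta_x-\delta_y$ for each edge $e=(x,y)$. The \emph{chain} is the path on $[M]=\{1,\dots,M\}$. The \emph{square grid} is $[N]^2$, with $M=N^2$ and nearest-neighbor edges. TV de-noising of $y\in\bR^M$ minimizes $\frac12|y-\theta|^2+\lambda\|D^T\theta\|_{\ell_1}$.

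On the grid, scalar noise is controlled by the next result. For finite $\mathcal A\subset\bZ^2$ let
\[
S(\mathcal A)=\max_{\emptyset\ne A\subset\mathcal A}\frac{|\sum_{x\in A}g_x|}{|\partial A|},
\]
where $\partial A$ is the edge boundary in $\bZ^2$. Since $|\partial A|\ge4\sqrt{|A|}$, this is a $\frac14$-Lipschitz function of $g$.

\begin{lemma}[Ding and Wirth \cite{DW}]\label{lem:DW}
For $\ell\ge3$, $\E S(\{-\ell,\dots,\ell\}^2)\asymp(\log\ell)^{3/4}$.
\end{lemma}

This follows from Theorem~1.6, Proposition~2.2 and equation (11) of \cite{DW}. They concern connected sets, and splitting a set into its components shows that the maximum is the same.

\section{Model and Inference}\label{sec:model}

\subsection{Regression Model}
We observe $Y=X\Gamma^*+\boldsymbol\epsilon\in\bR^{n\times M}$. The design $X\in\bR^{n\times p}$ is fixed and has rank $p$, and $\boldsymbol\epsilon$ has independent $\mathcal N(0,\sigma^2)$ entries. The TVTR estimator is
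\begin{equation}
\hat\Gamma_\lambda=\arg\min_{\Gamma\in\bR^{p\times M}}\ \tfrac12|Y-X\Gamma|^2+\lambda\|X\Gamma D\|_{\ell_1}.\tag{P}
\end{equation}

\subsection{Reformulation}
Put $U=X(X^TX)^{-1/2}$, $\Theta=(X^TX)^{1/2}\Gamma$ and $Z=U^T\boldsymbol\epsilon/\sigma$. Then $Z$ is a standard Gaussian $p\times M$ matrix and $|X\Gamma|=|\Theta|$. The design defines the norm $\|a\|=\|Ua\|_{\ell_1}$ on $\bR^p$. The unit ball of the dual norm $\|\cdot\|_*$ is the zonotope
\[
K=U^T[-1,1]^n .
\]
The penalty equals $\TV(\Theta)=\sum_e\|\Theta d_e\|$. It is the support function of the set $\cD=\{FD^T:F_e\in K\text{ for all }e\}$. For $\mu>0$ let
\[
\Omega_\mu=\dist(Z,\mu\cD),\qquad \cE(\mu)=\E\dist(Z-\overline Z,\mu\cD)^2 .
\]
Both are nonincreasing in $\mu$.

\begin{lemma}\label{lem:kkt}
Let $\hat\Theta$ and $\Theta^*$ correspond to $\hat\Gamma_\lambda$ and $\Gamma^*$. There is an $F$ with
\begin{equation}\label{eq:kkt}
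\Theta^*+\sigma Z-\hat\Theta=\lambda FD^T,\qquad F_e\in K,\qquad\langle F_e,\hat\Theta d_e\rangle=\|\hat\Theta d_e\| .
\end{equation}
In particular $|\hat\Theta-\Theta^*|\ge\sigma\Omega_{\lambda/\sigma}$. Moreover $\E\Omega_\mu^2=p+\cE(\mu)$, and
\begin{equation}\label{eq:test}
\langle Z,\Psi\rangle\le\mu\TV(\Psi)+\Omega_\mu|\Psi|\qquad\text{for all }\Psi\in\bR^{p\times M}.
\end{equation}
\end{lemma}

\section{Theoretical Results}\label{sec:theory}

The first definition adapts the two factors used in \cite{HR,LYMS}. The second describes the design.

\begin{definition}[Compatibility and inverse scaling factors]
For a nonempty set $T\subset[n]\times[m]$ of subject--edge pairs, let
$\kappa_T=\inf_{\Gamma\ne0}\sqrt{|T|}\,|X\Gamma|/\|(X\Gamma D)_T\|_{\ell_1}$, and let $\kappa_\emptyset=1$. Let $\rho$ be the largest Euclidean norm of a column of $(D^T)^\dagger$.
\end{definition}

The infimum runs only over matrices of the form $X\Gamma$, which can only increase $\kappa_T$.

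\begin{definition}[Design factors]
Let $\nu$ be the smallest eigenvalue of $-\Delta$ on $K$ with Dirichlet boundary conditions. Let
\[
r=\max_{a\ne0}\frac{|a|}{\|a\|},\quad b=\max_{a\ne0}\frac{\|a\|}{|a|},\quad w=\E\|g\|_*,\quad w_*=\max\{\tr A:\E\|Ag\|^2\le1\},
\]
where $A$ ranges over $p\times p$ matrices.
\end{definition}

\begin{lemma}\label{lem:design}
Let $h$ be the largest diagonal entry of the hat matrix $UU^T$. Then
\begin{gather*}
n^{-1/2}\le1/b\le r\le\sqrt h,\qquad \sqrt{2/\pi}\max\{r,\sqrt p/b\}\le w\le\min\{r\sqrt p,\sqrt{2h\log2n}\},\\
\max\{\sqrt p/b,\ cw/\sqrt{\log2p}\}\le w_*\le2w,\qquad \max\{r^2,cp^2/b^2\}\le\nu\le Cp^2r^2 .
\end{gather*}
\end{lemma}

Two examples fix the scale. For a one-way layout with group sizes $n_1,\dots,n_p$, the body $K$ is a box and $\nu=\frac{\pi^2}4\sum_j1/n_j$. Call a design \emph{Gaussian} if its rows are i.i.d.\ centered Gaussian vectors with nonsingular covariance. If $n/p\to\infty$, then $b\sim1/r\sim\sqrt{2n/\pi}$ in probability \cite{FLM}. Hence $\nu\asymp p^2/n$ and $w\asymp w_*\asymp\sqrt{p/n}$. All risks below are conditional on $X$.

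With universal constants $C_0$ and $c_0$ fixed in the proofs, put
\[
\Lambda(L)=w\sqrt{\frac L{8\pi}}+C_0\big(wL^{7/16}+rL^{3/4}\big),\qquad
\uL(L)=\max\Big\{w_*\sqrt{\frac L{8\pi}},\ c_0rL^{3/4}\Big\}.
\]

\begin{theorem}[Design-dependent Oracle Inequality]\label{th:oracle}
Let $\lambda=\sigma\mu>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{align}
|X(\hat\Gamma_\lambda-\Gamma^*)|^2\le{}&\inf_{\Gamma,T}\Big\{|X(\Gamma-\Gamma^*)|^2+4\lambda\|(X\Gamma D)_{T^c}\|_{\ell_1}+8\lambda^2\kappa_T^{-2}|T|\Big\}\nonumber\\
&+4\sigma^2\{p+\cE(\mu)+2\log(1/\delta)\}.\label{eq:oracle}
\end{align}
Also
\begin{equation}\label{eq:mean}
\big(\E|X(\hat\Gamma_\lambda-\Gamma^*)|^2\big)^{1/2}\le\big(\lambda\|X\Gamma^*D\|_{\ell_1}\big)^{1/2}+\sigma\{p+\cE(\mu)\}^{1/2}.
\end{equation}
For every design, the remainder satisfies the following bounds.
\begin{itemize}
\item[(a)] On the chain, $\cE(\mu)\le\nu M/\mu^2$ for all $\mu>0$. On any connected graph, $\cE(\mu)\le4\nu M/\mu^2$.
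\item[(b)] On the square grid, $\cE(\mu)\le pMe^{-L}$ whenever $L\ge1$ and $\mu\ge\Lambda(L)$.
\item[(c)] On any connected graph, $\cE(\mu)\le2\log2$ whenever $\mu\ge\rho(w+r\sqrt{2\log2m})$.
\end{itemize}
\end{theorem}

\begin{remark}
The derivation of \eqref{eq:oracle} follows \cite{HR}, and the substance of the theorem lies in (a) and (b). Already (c) permits $\lambda=2\rho\sigma\sqrt{h\log4mn}$. Compared with Theorem~2 of \cite{LYMS}, and up to constants, this multiplies the variation term by $\sqrt h$ and the $|T|$ term by $h$. Always $h\le1$, and $h=p/n$ when the leverages are equal. The term $\sigma^2p$ is absent from \cite{LYMS} but cannot be omitted, because the loss is at least $\sigma^2|\overline Z|^2$ and $|\overline Z|^2$ has the $\chi^2_p$ law.
\end{remark}

For curves, bound (a) is optimal for each individual design and against all estimators.

\begin{theorem}[Minimax Risk for Curves]\label{th:chain}
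On the chain, for every design and every $0<V\le\sigma\nu M/w^3$,
\[
\inf_{\tilde\Gamma}\ \sup_{\|X\Gamma^*D\|_{\ell_1}\le V}\E|X(\tilde\Gamma-\Gamma^*)|^2\ \asymp\ \sigma^2p+(\sigma^4\nu MV^2)^{1/3},
\]
where the infimum is over all estimators. On this ball, TVTR with $\lambda=(\sigma^4\nu M/V)^{1/3}$ has risk at most $2\sigma^2p+4(\sigma^4\nu MV^2)^{1/3}$.
\end{theorem}

\begin{remark}
For a Gaussian design with $n/p\to\infty$, the second term has order $(\sigma^4p^2MV^2/n)^{1/3}$. The range of $V$ then reaches the point where the risk has the order $\sigma^2pM$ of ordinary least squares. With $T=\emptyset$, the bound of \cite{LYMS} is at least of order $\sigma V\sqrt{M\log nM}$ on these balls once $V\ge\sigma\sqrt{nM\log nM}$.
\end{remark}

For images, the next theorem limits what any choice of tuning parameter can achieve.

\begin{theorem}[Lower Bound for Images]\label{th:grid}
For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. On the square grid, take any design and any $s\ge C_\varepsilon$ such that $L=\log\{M/(sr^2b^2)\}\ge C_\varepsilon$. Then there is a $\Gamma^*$ that changes across at most $s$ edges, satisfies $\|X\Gamma^*D\|_{\ell_1}\le8\sigma sb^2\uL(L)$, and has
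\[
\bP\Big(\inf_{\lambda>0}|X(\hat\Gamma_\lambda-\Gamma^*)|^2\ge(1-\varepsilon)\,8\sigma^2sb^2\uL(L)^2\Big)\ge1-\varepsilon .
\]
\end{theorem}

This matches both uses of the oracle inequality.

\begin{corollary}\label{cor:sparse}
On the square grid, suppose that $\Gamma^*$ changes across at most $s$ edges, where $1\le s\le M$. Let $L=\log(eM/s)$ and $\lambda=\sigma\Lambda(L)$. With probability at least $1-\delta$,
\[
|X(\hat\Gamma_\lambda-\Gamma^*)|^2\le C\sigma^2\{sb^2(w^2L+r^2L^{3/2})+\log(1/\delta)\}.
\]
\end{corollary}

\begin{corollary}\label{cor:exact}
On the square grid let $\mathcal R(V)=\inf_{\lambda>0}\sup_{\|X\Gamma^*D\|_{\ell_1}\le V}\E|X(\hat\Gamma_\lambda-\Gamma^*)|^2$. Put $u=V/(\sigma wb^2)$ and $L=\log(M/u)$. Along any sequence of problems with $u\ge\log M$, $L\to\infty$ and $\log(rb)=o(L)$,
\[
(1-o(1))\,\sigma V\uL(L)\le\mathcal R(V)\le(1+o(1))\,\sigma V\Lambda(L).
\]
In particular, for Gaussian designs with $n/p\to\infty$, in probability,
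\[
\mathcal R(V)\asymp\frac{\sigma V}{\sqrt n}\big(\sqrt{pL}+L^{3/4}\big),\qquad\text{and}\qquad
\mathcal R(V)\sim\frac{\sigma V}4\sqrt{\frac{pL}n}\quad\text{if }\ p/\sqrt L\to\infty .
\]
\end{corollary}

\begin{remark}
By Lemma~\ref{lem:design}, $\Lambda(L)/\uL(L)\le C\sqrt{\log2p}$ for every design. The ratio is bounded when $p\le\sqrt L$, and also when $rb$ is bounded. More generally, let $a(g)$ maximize $\langle a,g\rangle$ over $\|a\|\le1$. The choice $A=\E a(g)g^T$ shows that $w/w_*$ is at most the Gaussian $K$-convexity constant of $\|\cdot\|$. The bounds therefore also match for many norms that are far from Euclidean.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

The design acts on TVTR through the zonotope $K$. For curves, the first Dirichlet eigenvalue of $K$ determines both a rate-optimal tuning parameter and the minimax risk. For images, a width term competes with a radius term. For Gaussian designs the balance changes when $p$ has order $\sqrt L$, and above that point the risk is known with its constant.

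Some questions remain open. For images with an arbitrary design, our bounds can differ by a factor of order $\sqrt{\log2p}$ in the tuning parameter. We have not identified the constant of the $L^{3/4}$ term. Theorem~\ref{th:grid} concerns TVTR and is not a minimax statement. The constants in Theorem~\ref{th:oracle}(b) have not been optimized for practical image sizes, and all results assume independent Gaussian noise.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

Auxiliary symbols are local to the subsection in which they are introduced.

\section{Proofs in Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:kkt}}
Up to an additive constant, the objective in (P) is $\frac12|\Theta^*+\sigma Z-\Theta|^2+\lambda\TV(\Theta)$. Its optimality condition is \eqref{eq:kkt}. This places $Z-(\hat\Theta-\Theta^*)/\sigma$ in $(\lambda/\sigma)\cD$, which gives the lower bound on the loss. Matrices in $\cD$ have average column zero, so $\Omega_\mu^2=|\overline Z|^2+\dist(Z-\overline Z,\mu\cD)^2$, and $\E|\overline Z|^2=p$. To obtain \eqref{eq:test}, split $Z$ into its projection on $\mu\cD$ and the residual. \qed

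\section{Proofs in Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:design}}
By duality, $|a|/b\le\|a\|_*\le r|a|$ with optimal constants. Also $\|a\|\le\sqrt n|a|$, and $a=U^T(Ua)$ gives $\|a\|_*\le\|Ua\|_\infty\le\sqrt h|a|$. The first line of the lemma follows from these facts, from $\sqrt{2p/\pi}\le\E|g|\le\sqrt p$ and from the Gaussian maximal inequality.

The eigenvalue decreases when the domain grows. The body $K$ lies between $r^{-1}\bB$ and $b\bB$, and inside a slab of width $2/r$. The unit ball has first eigenvalue of order $p^2$. This gives the bounds on $\nu$.

Taking $A$ proportional to the identity gives $w_*\ge\sqrt p/b$. Since $\tr A=\E\langle Ag,g\rangle$, we have $w_*^2\le\E\|g\|_*^2\le w^2+r^2\le4w^2$.

By \cite{Ta90}, there are $n'\le Cp\log2p$ vectors $u_i$ with $\|a\|\le\sum_i|\langle u_i,a\rangle|\le2\|a\|$ for all $a$. Thus $\tr A\le w_*\sum_i|A^Tu_i|$ for all $A$. The Hahn--Banach theorem gives vectors $z_i$ with $|z_i|\le w_*$ and $\tr A=\sum_iu_i^TAz_i$ for all $A$. Taking $A=ag^T$ shows that $\|g\|_*\le2\max_i|\langle z_i,g\rangle|$. Hence $w\le2w_*\sqrt{2\log2n'}$. \qed

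\subsection{Proof of Theorem~\ref{th:oracle}, except part (b)}
For any $\Theta$ put $\Psi=\hat\Theta-\Theta$. By \eqref{eq:kkt},
\begin{equation}\label{eq:basic}
|\hat\Theta-\Theta^*|^2+|\Psi|^2\le|\Theta-\Theta^*|^2+2\sigma\langle Z,\Psi\rangle+2\lambda\{\TV(\Theta)-\TV(\hat\Theta)\}.
\end{equation}
The entrywise triangle inequality gives
\[
\TV(\Psi)+\TV(\Theta)-\TV(\hat\Theta)\le2\|(U\Theta D)_{T^c}\|_{\ell_1}+2\kappa_T^{-1}\sqrt{|T|}\,|\Psi| .
\]
Insert \eqref{eq:test} into \eqref{eq:basic} and maximize over $|\Psi|$. Besides the first two terms in the braces of \eqref{eq:oracle}, this leaves
\[
\big(\sigma\Omega_\mu+2\lambda\kappa_T^{-1}\sqrt{|T|}\big)^2\le2\sigma^2\Omega_\mu^2+8\lambda^2\kappa_T^{-2}|T| .
\]
Since $\Omega_\mu$ is 1-Lipschitz, $\Omega_\mu^2\le2\E\Omega_\mu^2+4\log(1/\delta)$ with probability at least $1-\delta$. This proves \eqref{eq:oracle}.

Now take $\Theta=\Theta^*$, and let $P$ be the projection of $Z$ on $\mu\cD$. Since $\sigma\langle P,\hat\Theta\rangle\le\lambda\TV(\hat\Theta)$, inequality \eqref{eq:basic} gives
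\[
|\Psi|^2\le\sigma\Omega_\mu|\Psi|+\lambda\TV(\Theta^*)-\sigma\langle P,\Theta^*\rangle .
\]
By symmetry $\E P=0$. Taking expectations, applying Cauchy--Schwarz and solving the quadratic inequality proves \eqref{eq:mean}.

For (c), write $Z-\overline Z=FD^T$ with $F=Z(D^T)^\dagger$. Each $F_e$ has the law of $\rho_eg$ for some $\rho_e\le\rho$. By (F1) and a union bound, $Z-\overline Z\in\mu\cD$ with probability at least $1/2$. Now apply (F3).

For (a) we need the following lemma.

\begin{lemma}\label{lem:bm}
Let $q(t)$ be the probability that standard Brownian motion in $\bR^p$, started at $0$, stays in $K$ up to time $t$. Then $e^{-\nu t/2}\le q(t)\le e^{p-\nu t/8}$.
\end{lemma}

\begin{proof}
Let the positive first eigenfunction $\varphi$ attain its maximum at $x_0$. The killed semigroup maps $\varphi$ to $e^{-\nu t/2}\varphi$, so the survival probability from $x_0$ is at least $e^{-\nu t/2}$. By (F2), the same holds from $0$.

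Let $\gamma_t$ be the $\mathcal N(0,tI_p)$ density, and let $f\le\gamma_t$ be the density at time $t$ of the killed process. The spectral bound on $[t/2,t]$ gives $\|f\|_2\le e^{-\nu t/4}\|\gamma_{t/2}\|_2$. By H\"older's inequality,
\[
q(t)=\int f\le\|f\|_2^{1/2}\Big(\int\gamma_t^{2/3}\Big)^{3/4}\le(3/2)^{3p/8}e^{-\nu t/8}.\qedhere
\]
\end{proof}

On the chain put $\Sigma_x=Z_1+\dots+Z_x$. Then $Z-\overline Z\in\mu\cD$ if and only if $\Sigma_x-(x/M)\Sigma_M\in\mu K$ for all $x$. This bridge is independent of $\Sigma_M$. By (F2), the event has probability at least
\[
\bP(\Sigma_x\in\mu K\text{ for all }x)\ge q(M/\mu^2)\ge e^{-\nu M/(2\mu^2)} .
\]
Now (F3) gives $\cE(\mu)\le\nu M/\mu^2$. On a connected graph, order the vertices by depth-first search, as in \cite{PSST}. The search crosses each edge at most twice, so the variation along the resulting chain is at most $2\TV$. Hence $\cD_{\rm chain}\subset2\cD$, which completes (a). \qed

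\subsection{Proof of Theorem~\ref{th:oracle}(b)}
We build a flow in the continuous plane, one band of scales at a time. We then transfer it to the lattice and remove its flux through the boundary.

We may assume that $L$ exceeds a large universal constant, because smaller values are covered by enlarging $C_0$. Set
\[
Q=L^2,\quad J=\lceil L^{1/8}\rceil,\quad B=J\log Q,\quad\tau=L^{1/4},\quad\beta=L^{-3/4},\quad A=(L/B)^{1/4}.
\]
For a random $\xi\in\bR^p$, write $\xi\prec a$ if $\E\dist(\xi,aK)^2\le Ce^{-2L}$. This relation is preserved by averages, conditional expectations and sign changes. In a linear combination with boundedly many terms and bounded coefficients, the radii combine by the triangle inequality. Since $\bB\subset rK$ and $y_+^2\le e^y$,
\begin{equation}\label{eq:prec}
\E e^{\tau\dist(\xi,aK)}\le e^{CL}\quad\Longrightarrow\quad\xi\prec a+C'rL^{3/4}.
\end{equation}

Fix a smooth radial probability density $k$ supported in the unit disc of $\bR^2$, and put $k_t=t^{-2}k(\cdot/t)$. A \emph{band} is a pair $(t,t')$ with $t<t'\le e^Bt$. Its kernels are
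\[
\psi=k_t-k_{t'},\qquad\eta(x)=\int_t^{t'}x\,k_u(x)\,\frac{du}u,\qquad\chi=k_{Qt'} .
\]
The identity $\dv(xk_u)=-u\partial_uk_u$ gives $\dv\eta=\psi$. The field $\eta$ is supported in $|x|\le t'$, and direct integration gives
\[
\|\eta\|_1\le t',\qquad\|\nabla\eta\|_\infty\le Ct^{-2},\qquad|\eta(x)|\le\min\{(2\pi|x|)^{-1},C/t\}.
\]
Let $W$ be an $\bR^p$-valued white noise. By radial symmetry, the $p\times2$ matrix $(\eta*W)(x)$ has independent $\mathcal N(0,v)$ entries, where
\begin{equation}\label{eq:v}
v=\tfrac12\|\eta\|_2^2\le\frac{\log(t'/t)}{4\pi}+C\le B .
\end{equation}
We write $\curl u=(\partial_2u,-\partial_1u)$. Both $\dv$ and $\curl$ act row by row.

\begin{lemma}[One channel]\label{lem:channel}
Fix a band, a point $y\in\bR^2$, a unit vector $\theta\in\bR^2$ and a scalar white noise $\omega$. There are a random variable $S\ge0$ and smooth random fields $u,f,\mathsf e$ on the disc $|x-y|<2Qt'$, all determined by $\omega$ within distance $4Qt'$ of $y$, such that
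\begin{gather*}
\eta*\omega+\curl u=f+\mathsf e,\qquad|\langle f,\theta\rangle|\le2S/A,\qquad|f|\le3AS,\qquad|u|\le2At'S,\\
\|(S-CB^{3/4})_+\|_{\sg}\le C,\qquad\sup_x\|\mathsf e(x)\|_{\sg}\le C/Q .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\epsilon=te^{-3B}$. Tile the plane by rectangles with side $\epsilon/A$ along $\theta$ and side $\epsilon A$ along $\theta^\perp$, one of them centered at $y$. Index the tiles by $\bZ^2$, and let $\mathcal A$ index those that meet the disc of radius $3Qt'$ about $y$. Then $\mathcal A$ lies in a box of side at most $e^{6B}$. The variables $g_z=\omega(\text{tile }z)/\epsilon$ are independent standard Gaussians. The bound on $S=S(\mathcal A)$ follows from Lemma~\ref{lem:DW} and (F1).

By the max-flow min-cut theorem, there is a flow $\varphi$ on the edges meeting $\mathcal A$ with $|\varphi|\le S$ and divergence $g_z$ at each $z\in\mathcal A$. Take the one of least Euclidean norm. Define a vector field $f_0$ on these tiles as follows. Its $\theta$-component interpolates linearly between the values $\varphi/A$ on the two sides normal to $\theta$. Its $\theta^\perp$-component interpolates between the values $A\varphi$ on the other two sides. Normal components agree across sides, so $\dv f_0=\omega_0$, where $\omega_0=g_z/\epsilon$ is the average of $\omega$ on tile $z$. Put
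\[
f=\psi*f_0,\qquad u=\eta_2*f_{0,1}-\eta_1*f_{0,2},\qquad\mathsf e=\eta*(\omega-\omega_0).
\]
Differentiation gives $\curl u=(\dv\eta)*f_0-\eta*\dv f_0$, which is the claimed identity. The bounds on $f$ and $u$ follow from $\|\psi\|_1\le2$ and $\|\eta\|_1\le t'$.

Finally, $\mathsf e(x)$ is the integral against $\omega$ of $\eta(x-\cdot)$ minus its tile averages. Tiles have diameter at most $te^{-2B}$. So this integrand has $L^2$ norm at most $Ct^{-2}\cdot te^{-2B}\cdot t'\le C/Q$.
\end{proof}

\begin{lemma}[The other channels]\label{lem:step}
Let $\phi:\bR^{p\times2}\to\bR$ be convex and 1-Lipschitz with $\beta$-Lipschitz gradient, and put $\phi_s(P)=\E\phi(P+\sqrt s\,g)$. Let $L^{7/8}\le s\le2L$, $v\le B$, $G=\sqrt v\,g$ and $\sn=\nabla\phi_{s+v}(P)$. Let $\Pi$ be an orthogonal projection of $\bR^p$ of rank at most two with $\Pi\sn=\sn$, and let $\Pi^\perp=I_p-\Pi$. For every fixed $H\in\bR^{p\times2}$,
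\[
\E\exp\{\tau\phi_s(P+H+\Pi^\perp G)\}\le2\exp\{\tau\phi_{s+v}(P)+\tau\langle\sn,H\rangle+\tau\beta|H|^2\}.
\]
\end{lemma}

\begin{proof}
Let $\xi=\phi_s(P+H+\Pi^\perp G)$. By Jensen's inequality and smoothness,
\begin{equation}\label{eq:drift}
\E\xi\le\phi_{s+v}(P+H)\le\phi_{s+v}(P)+\langle\sn,H\rangle+\tfrac12\beta|H|^2 .
\end{equation}
Since $\Pi^\perp\sn=0$, the gradient of $\xi$ with respect to $g$ has norm at most $\sqrt v(\zeta+\beta|H|)$, where
\[
\zeta=|\nabla\phi_s(P+G)-\sn|+\beta|\Pi G| .
\]
Gaussian integration by parts gives $\nabla^2\phi_s(P')=s^{-1/2}\E[\nabla\phi(P'+\sqrt s\,g)\otimes g]$. By Bessel's inequality, this Hessian has Frobenius norm at most $s^{-1/2}$ at every $P'$. As $\sn=\E\nabla\phi_s(P+G)$, the variance bound in (F1) yields $\E\zeta\le\sqrt{v/s}+2\beta\sqrt v$. Moreover $\zeta$ is $2\beta\sqrt v$-Lipschitz in $g$, and $\beta\le s^{-1/2}$. Hence $\|\zeta\|_{\sg}\le C\sqrt{v/s}$. By (F1) again,
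\[
\E e^{\tau(\xi-\E\xi)}\le e^{3\tau^2v\beta^2|H|^2}\,\E e^{3\tau^2v\zeta^2}\le2e^{\tau\beta|H|^2/2}.
\]
The last step holds for large $L$, because $\tau\beta v\le BL^{-1/2}$ and $\tau^2v^2/s\le B^2L^{-3/8}$ both tend to zero. Combine this with \eqref{eq:drift}.
\end{proof}

\begin{lemma}[A sequence of bands]\label{lem:bands}
Let $(t_i,t_i')$, $1\le i\le I\le L/B$, be bands with $Qt'_{i+1}\le t_i$. Let $W_i$ be independent $\bR^p$-valued white noises, and put $\tilde\psi_i=\psi_i*\chi_{i+1}*\dots*\chi_I$. There is a locally integrable random field $\bF:\bR^2\to\bR^{p\times2}$ with $\dv\bF=\sum_i\tilde\psi_i*W_i$ such that, for every $x$, each column $\xi$ of $\bF(x)$ satisfies
\[
\xi\prec w\Big(L^{7/8}+\sum_iv_i\Big)^{1/2}+CrL^{3/4}.
\]
Furthermore, $\bF(x)$ depends on $W_i$ only within distance $6Qt_i'$ of $x$.
\end{lemma}

\begin{proof}
\emph{The potential.} Put $s_i=L^{7/8}+\sum_{j>i}v_j\le2L$. Let $\mathcal K$ be the set of matrices whose two columns lie in $(w+2r)\sqrt{s_0}\,K$. Define the Moreau envelope
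\[
\phi(P)=\min_{P'}\{\dist(P',\mathcal K)+\tfrac12\beta|P-P'|^2\}.
\]
It satisfies the hypotheses of Lemma~\ref{lem:step}, and $\phi\le\dist(\cdot,\mathcal K)\le\phi+1/(2\beta)$. By Chebyshev's inequality, $\bP(\sqrt{s_0}\,g\in\mathcal K)\ge1/2$. So $\dist(\sqrt{s_0}\,g,\mathcal K)$ has median zero and variance at most $s_0$. This gives $\phi_{s_0}(0)\le\sqrt{s_0}$.

\emph{The construction.} Start from $F_0=R_0=0$. Given $F_{i-1}$, take for each $y$ a singular value decomposition
\[
\sn_y=\nabla\phi_{s_{i-1}}(F_{i-1}(y))=\sum_{l\le\min(p,2)}\varsigma_l\,a_l\theta_l^T,\qquad0\le\varsigma_l\le1 .
\]
Apply Lemma~\ref{lem:channel} to band $i$, the point $y$, the direction $\theta_l$ and the noise $a_l^TW_i$. This produces $S_l,u_l,f_l,\mathsf e_l$. Put
\[
\Pi_y=\sum_la_la_l^T,\quad H_y=\sum_la_lf_l^T,\quad\mathsf E_y=\sum_la_l\mathsf e_l^T,\quad\mathsf u_y=\sum_la_lu_l,
\]
and define
\begin{align*}
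F_i(x)&=\int\chi_i(x-y)\big\{F_{i-1}(y)+H_y(x)+\Pi_y^\perp(\eta_i*W_i)(x)\big\}\,dy,\\
R_i(x)&=(\chi_i*R_{i-1})(x)+\int\big\{\chi_i(x-y)\mathsf E_y(x)+\mathsf u_y(x)(\curl\chi_i)(x-y)^T\big\}\,dy .
\end{align*}
We use a Borel choice of the decomposition and jointly measurable versions of the white noise integrals. All integrands have locally bounded first moments, so Fubini's theorem applies. The identity in Lemma~\ref{lem:channel} gives
\[
F_i+R_i=\chi_i*(F_{i-1}+R_{i-1})+\eta_i*W_i+\curl\int\chi_i(\cdot-y)\mathsf u_y(\cdot)\,dy .
\]
A curl has zero divergence, so $\bF=F_I+R_I$ has the stated divergence. Its range of dependence on $W_i$ is at most $4Qt_i'+\sum_{j\ge i}Qt_j'\le6Qt_i'$.

\emph{The estimate.} Fix $x,y$ with $|x-y|\le Qt_i'$, and condition on $W_1,\dots,W_{i-1}$. The noises $a_l^TW_i$ are then independent of each other and of $\Pi_y^\perp W_i$. By Lemma~\ref{lem:channel} and the choice of $A$,
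\[
\tau\langle\sn_y,H_y(x)\rangle+\tau\beta|H_y(x)|^2\le\sum_l\big(2B^{1/4}S_l+9B^{-1/2}S_l^2\big)\le\sum_l\big(B+10B^{-1/2}S_l^2\big).
\]
Since $\|(S_l-CB^{3/4})_+\|_{\sg}\le C$ and $B$ is large, the exponential of the right side has conditional mean at most $e^{CB}$. Apply Jensen's inequality to the integral defining $F_i(x)$. Then apply Lemma~\ref{lem:step} for each $y$, conditionally also on the $a_l^TW_i$. This yields
\[
\sup_x\E e^{\tau\phi_{s_i}(F_i(x))}\le e^{CB}\sup_y\E e^{\tau\phi_{s_{i-1}}(F_{i-1}(y))}.
\]
Iterating, and using $\phi\le\phi_{s_I}$, we obtain
\[
\E e^{\tau\dist(F_I(x),\mathcal K)}\le\exp\{\tau/(2\beta)+\tau\sqrt{s_0}+CBI\}\le e^{CL}.
\]
Also $\|\nabla\chi_i\|_1\le C/(Qt_i')$, so $\|R_I(x)\|_{\sg}\le CIAB^{3/4}/Q\le1$. Apply \eqref{eq:prec} to the columns of $F_I(x)$ and of $R_I(x)$.
\end{proof}

The last lemma is a lattice version of Bogovskii's averaging over segments. Let $d(x)$ be the distance from $x\in\cV=[N]^2$ to $\bZ^2\setminus\cV$.

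\begin{lemma}[Boundary layer]\label{lem:boundary}
Let $\xi\in\bR^{\cV}$ be centered Gaussian with covariance at most $CI_M$ and $\Var\xi_x\le e^{6B}/d(x)^2$. Then $\xi-\overline\xi=D\varphi$ for a linear function $\varphi$ of $\xi$ with $\Var\varphi_e\le CB$ for all $e$.
\end{lemma}

\begin{proof}
Choose $z$ uniformly from $\{z\in\cV:d(z)\ge N/4\}$, a set of at least $cN^2$ points. Join $x$ to $z$ by a monotone lattice path within distance 2 of the segment $[x,z]$. Let $\kappa(x)\in\bR^m$ be the expected unit flow along this path. Then $\varphi=\sum_x(\xi_x-\overline\xi_x)\kappa(x)$ satisfies $D\varphi=\xi-\overline\xi$.

Let $y$ be an endpoint of $e$. The path can visit $y$ only if $z$ lies in a sector at $x$ of angle $C/(1+|x-y|)$. Hence $|\kappa_e(x)|\le C/(1+|x-y|)$. If $y$ is within distance 2 of $(1-u)x+uz$, then $d(y)\ge uN/4-2$ and $|x-y|\le2uN+2$. Hence $\kappa_e(x)=0$ unless $|x-y|\le Cd(y)$.

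Split $\sum_x\xi_x\kappa_e(x)$ according to whether $1+|x-y|\le e^{-3B}d(y)$. In the near part, the coefficients have $\ell_1$ norm at most $Ce^{-3B}d(y)$, and each $\xi_x$ has standard deviation at most $2e^{3B}/d(y)$. So this part has variance at most $C$. In the far part, the squared coefficients sum to at most $CB$. The term containing $\overline\xi$ has variance at most $C$, since $\sum_x|\kappa_e(x)|\le CN$ and $\Var\overline\xi_x\le C/N^2$.
\end{proof}

\paragraph{Choice of bands.} Let $I=\lceil L/(2B)\rceil$. Consider the \emph{long} bands $(Q^{Ji},Q^{J(i+1)-1})$ for $0\le i<I$, and the \emph{short} bands $(Q^{Ji-2},Q^{Ji+1})$ for $0\le i\le I$. Each family, listed from coarse to fine, satisfies the hypotheses of Lemma~\ref{lem:bands}. By \eqref{eq:v}, the sum of the $v_i$ is at most $L/(8\pi)+CL^{7/8}$ for the long bands and at most $CL^{7/8}$ for the short bands. With independent noises for the two families, put
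\[
\bF=(1+1/L)\bF^{\rm long}+7\bF^{\rm short}.
\]
Replace $\bF$ by its odd part as a function of the noises. This makes its mean zero and preserves its divergence, its range of dependence and its bounds. Each column $\xi$ of $\bF(x)$ then satisfies
\begin{equation}\label{eq:col}
\xi\prec w\sqrt{L/(8\pi)}+C(wL^{7/16}+rL^{3/4}).
\end{equation}

\paragraph{Transfer to the lattice.} Let $\mathsf h(z)=(1-|z_1|)_+(1-|z_2|)_+$, and put $Z'_x=(\mathsf h*\dv\bF)(x)$ for $x\in\bZ^2$. Integration by parts shows that $Z'$ is the lattice divergence of the flow
\[
F'_{x,x+(1,0)}=\int\mathbf 1_{(0,1)}(z_1)\,(1-|z_2|)_+\,\bF_1(x+z)\,dz ,
\]
with the symmetric formula on vertical edges. Here $\bF_1$ is the first column of $\bF$. Each $F'_e$ is an average, so it satisfies \eqref{eq:col}.

The rows of $Z'$ are independent stationary Gaussian fields. Normalize spectral densities so that standard lattice noise has density one. Then each row has density
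\[
\mathsf s(q)=\sum_{j\in\bZ^2}\hat{\mathsf h}(q+2\pi j)^2\sum_ic_i^2\,\hat{\tilde\psi}_i(q+2\pi j)^2,\qquad q\in[-\pi,\pi]^2,
\]
where $i$ runs over both families and $c_i$ is $1+1/L$ or $7$. We have $\hat k(q)\ge1-|q|^2$ and $|\hat k(q)|\le\min\{1,C|q|^{-2}\}$. Thus $|\hat\psi_i(q)|\le C\min\{1,(t_i'|q|)^2,(t_i|q|)^{-2}\}$, and summing geometric series gives $\mathsf s\le C$.

The same bounds give $\hat{\tilde\psi}_i(q)\ge1-C/Q$ whenever $\sqrt Q\,t_i\le1/|q|\le t_i'/\sqrt Q$. These intervals together cover $[Q^{-3/2},e^{L/2}]$. On the interval of a long band, $\hat{\mathsf h}(q)\ge1-1/Q$. On all of $[-\pi,\pi]^2$, $\hat{\mathsf h}\ge(2/\pi)^4>1/7$. Therefore $\mathsf s(q)\ge1$ for $|q|\ge e^{-L/2}$.

Let $Z''$ be an independent Gaussian field whose rows are independent with spectral density $\mathbf 1\{|q|<e^{-L/2}\}$. Its entries have variance $e^{-L}/(4\pi)$. On $\cV$, the matrix $\tilde Z=Z'+Z''$ has the law of $Z$ plus an independent centered Gaussian matrix. By Jensen's inequality,
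\begin{equation}\label{eq:compare}
\cE(\mu)\le\E\dist\big(\tilde Z-\overline{\tilde Z},\mu\cD\big)^2 .
\end{equation}

\paragraph{Removal of the boundary flux.} Let $\mathcal F$ be generated by the restrictions of the $W_i$ to the sets $\{z:\dist(z,\bZ^2\setminus\cV)>6Qt_i'+2\}$. If an edge $e$ has an endpoint outside $\cV$, then $F'_e$ is independent of $\mathcal F$, so $\E[F_e'\mid\mathcal F]=0$. Hence, on $\cV$, $\E[Z'\mid\mathcal F]=F^{(1)}D^T$ for a flow whose values satisfy \eqref{eq:col}.

The matrix $\Xi=Z'-\E[Z'\mid\mathcal F]$ has i.i.d.\ Gaussian rows. Their covariance is at most that of a row of $Z'$, hence at most $CI_M$. The kernel $\mathsf h*\tilde\psi_i$ has support radius at most $3t_i'+2$ and $L^2$ norm at most $C/t_i$. So band $i$ contributes to $\Xi_x$ only if $d(x)\le7Qt_i'+4$. When $d(x)\ge8$, this forces $t_i\ge d(x)/(14Qe^B)$. Summing over such bands, each entry of $\Xi_x$ has standard deviation at most $CQe^B/d(x)\le e^{3B}/d(x)$. When $d(x)<8$, the last bound follows from the bound on the covariance.

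Lemma~\ref{lem:boundary}, applied to each row, now gives $\Xi-\overline\Xi=F^{(2)}D^T$, where $F^{(2)}_e$ has the law of $\sqrt{v_e}\,g$ with $v_e\le CB\le\sqrt L$. The distance from $\sqrt{v_e}\,g$ to $2wL^{1/4}K$ has median zero and is $L^{1/4}$-Lipschitz. By (F1) and \eqref{eq:prec}, $F_e^{(2)}\prec2wL^{1/4}+CrL^{3/4}$.

Put $F=F^{(1)}+F^{(2)}$. For $C_0$ large enough, $F_e\prec\Lambda(L)$ for every $e$, and
\[
\tilde Z-\overline{\tilde Z}=FD^T+Z''-\overline{Z''}\qquad\text{on }\cV .
\]
Replace each $F_e$ by its projection on $\Lambda(L)K$. Since $\|D\|_{\rm op}^2\le8$ and $m\le2M$, inequality \eqref{eq:compare} gives
\[
\cE(\Lambda(L))^{1/2}\le\big(pMe^{-L}/4\pi\big)^{1/2}+C\sqrt M\,e^{-L}\le\big(pMe^{-L}\big)^{1/2}.
\]
This proves part (b). \qed

\subsection{Proof of Theorem~\ref{th:chain}}
The upper bound follows from \eqref{eq:mean} and Theorem~\ref{th:oracle}(a). For the lower bound, put $H=\nu M$ and
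\[
\cC=\{z\in\bR^{p\times M}:z_1+\dots+z_x\in K\text{ for all }x\},\qquad\Phi(\mu)=-\log\bP(Z\in\mu\cC).
\]
Summation by parts gives $\cC^\circ=\{\Theta:\TV(\Theta)+\|\Theta_M\|\le1\}$.

\emph{Small balls.} Lemma~\ref{lem:bm} gives $\Phi(\mu)\le H/(2\mu^2)$. For the reverse bound, write Brownian motion on $[0,M]$ as the linear interpolation of its values at the integers plus $M$ independent bridges. Let $\mu\ge Cw$. By (F2), L\'evy's maximal inequality and (F1), a given bridge leaves $\mu K$ with probability at most $2e^{-\mu^2/(8r^2)}$. Hence
\[
e^{-\Phi(\mu)}\big(1-2e^{-\mu^2/(8r^2)}\big)^M\le q\big(M/(4\mu^2)\big)\le e^{p-H/(32\mu^2)} .
\]
Since $w\ge cr$ and $\nu\ge r^2$, we have $4e^{-\mu^2/(8r^2)}\le\nu/(128\mu^2)$ if $C$ is large. Therefore
\begin{equation}\label{eq:small}
\Phi(\mu)\ge H/(64\mu^2)\qquad\text{for }Cw\le\mu\le\sqrt{H/(128p)} .
\end{equation}

\emph{Entropy.} We follow \cite{KL}. For $k>0$ put $\mu=\sqrt{H/k}$, so that $\Phi(\mu)\le k/2$. A translate of the symmetric set $\mu\cC$ by a vector in $\sqrt k\,\bB$ has Gaussian measure at least $e^{-k/2-\Phi(\mu)}\ge e^{-k}$. A maximal disjoint family of such translates shows that $\log\sN(\sqrt k\,\bB,2\mu\cC)\le k$.

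Conversely, (F3) and Markov's inequality give $\bP(Z\in\mu\cC+\sqrt{2k}\,\bB)\ge1/2$. By (F2), it follows that $\sN(\sqrt{2k}\,\bB,\mu\cC)\,e^{-\Phi(2\mu)}\ge1/2$. If
\begin{equation}\label{eq:range}
Cp\le k\le cH/w^2,
\end{equation}
then \eqref{eq:small} gives $\log\sN(\sqrt{2k}\,\bB,\mu\cC)\ge ck$. By (F4), for all $\epsilon>0$ and all $k$ satisfying \eqref{eq:range},
\[
\log\sN(\cC^\circ,\epsilon\bB)\le C\sqrt H/\epsilon,\qquad\log\sN\big(\cC^\circ,c_1(\sqrt H/k)\bB\big)\ge c_1k ,
\]
with a universal $c_1>0$.

\emph{Testing.} The second bound provides at least $e^{c_1k}$ points of $\cC^\circ$ at mutual distance at least $c_1\sqrt H/k$. By the first bound and the pigeonhole principle, at least $e^{c_1k/2}$ of them lie in a set of diameter $C\sqrt H/k$. Multiply these points by $V'=c_2\sigma k^{3/2}/\sqrt H$, with $c_2\le1$ a small constant. The resulting parameters are $c\sigma\sqrt k$-separated, and their pairwise Kullback--Leibler divergences are at most $c_1k/8$. By Fano's inequality, the minimax risk is at least $c\sigma^2k$, provided that $V'\le V$.

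Take $k=c_3(HV^2/\sigma^2)^{1/3}$ with $c_3$ small. Then $V'\le V$, and the assumption $V\le\sigma H/w^3$ gives the upper bound in \eqref{eq:range}. The parameter set also contains the $p$-dimensional space of matrices with equal columns, so the risk is always at least $\sigma^2p$. This covers the case $k<Cp$ and completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:grid}}
Write $\uL=\uL(L)$, $\mu=(1-\varepsilon/4)\uL$, $\lambda_1=\sigma\mu$ and $k=\lceil sr^2b^2\rceil$. By Lemma~\ref{lem:design}, $b\uL\ge\sqrt{pL/(8\pi)}$.

\emph{The case $\lambda\le\lambda_1$.} We claim that
\begin{equation}\label{eq:under}
(\E\Omega_\mu^2)^{1/2}\ge6\sqrt s\,b\uL .
\end{equation}
Since $\Var\Omega_\mu\le1$, the claim gives $\Omega_\mu\ge3\sqrt s\,b\uL$ with probability at least $1-\varepsilon/2$. On that event, Lemma~\ref{lem:kkt} gives the required bound for all $\lambda\le\lambda_1$.

Suppose first that $\uL=w_*\sqrt{L/(8\pi)}$. The eigenvalues of $DD^T$ are
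\[
4\sin^2\frac{\pi i}{2N}+4\sin^2\frac{\pi j}{2N}\in\Big[\frac{4(i^2+j^2)}M,\frac{\pi^2(i^2+j^2)}M\Big],\qquad0\le i,j<N .
\]
Let $\cG$ invert $DD^T$ on the modes with $i^2+j^2\ge k$ and vanish on the others. Comparison with integrals gives $t:=\tr\cG\ge M(L-C)/(4\pi)$ and $\tr\cG^2\le CM^2/k$. Also $\sum_e|\cG d_e|^2=t$. Let $A$ attain $w_*$, so that $|A|\le r$, and put $\Psi=AZ\cG$. Then
\[
\E\langle Z,\Psi\rangle=w_*t,\qquad\mu\,\E\TV(\Psi)\le\mu\sqrt{2Mt}\le(1-\varepsilon/8)w_*t,\qquad\E|\Psi|^2\le Cr^2M^2/k .
\]
By \eqref{eq:test} and Cauchy--Schwarz, $(\E\Omega_\mu^2)^{1/2}\ge c\varepsilon\sqrt k\,w_*L/r\ge c\varepsilon\sqrt{sL}\,b\uL$. This implies \eqref{eq:under}.

Suppose next that $\uL=c_0rL^{3/4}$. Choose $a$ with $|a|=1$ and $\|a\|=1/r$. The grid contains $k$ disjoint boxes of side at least $c\sqrt{M/k}$. Let $S_i$ be the statistic of Lemma~\ref{lem:DW} for the field $a^TZ$ in box $i$, attained at the set $A_i$. We fix $c_0$ so that $\E S_i\ge3c_0L^{3/4}$. With suitable signs, $\Psi=a\sum_i\pm\mathbf 1_{A_i}^T/|\partial A_i|$ satisfies
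\[
\langle Z,\Psi\rangle=\sum_iS_i,\qquad\TV(\Psi)\le k/r,\qquad|\Psi|\le\sqrt k/4 .
\]
By \eqref{eq:test}, $\E\Omega_\mu\ge8c_0\sqrt k\,L^{3/4}\ge8\sqrt s\,b\uL$. This again gives \eqref{eq:under}.

\emph{The case $\lambda\ge\lambda_1$.} Choose $a$ with $|a|=1$ and $\|a\|=b$. A subgradient of $\|\cdot\|$ at $a$ has length at most $b$ and inner product $b$ with $a$. It therefore equals $ba$, and so $ba\in K$. Let $j=\lfloor\sqrt{s/2}\rfloor$, $P=[j]^2$ and $P'=[2j]^2$. Orient each edge from its endpoint of even coordinate sum, and take the checkerboard
\[
\Theta^*=\lambda_1b\,a\sum_{e\subset P}d_e^T .
\]
It changes across at most $2j^2\le s$ edges, and
\[
\TV(\Theta^*)\le16j^2\lambda_1b^2\le8\sigma sb^2\uL,\quad|\Theta^*|\ge4\lambda_1b(j-2),\quad\langle\Theta^*,\hat\Theta\rangle\le\lambda_1\sum_{e\subset P}\|\hat\Theta d_e\| .
\]
Let $\chi_x=\min\{1,(2-\|x\|_\infty/j)_+\}$ and $\Psi_x=\chi_x\hat\Theta_x$. The cutoff $\chi$ changes by at most $1/j$ across an edge, and it changes across at most $8j^2$ edges. So the flow in \eqref{eq:kkt} satisfies
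\[
\langle FD^T,\Psi\rangle\ge\sum_{e\subset P}\|\hat\Theta d_e\|-6b|\hat\Theta| .
\]
Pair \eqref{eq:kkt} with $\Psi$ and multiply by $\vartheta=\lambda_1/\lambda\le1$. With subscripts denoting restriction to a set of columns, this gives
\begin{equation}\label{eq:over}
(1-\vartheta)\langle\Theta^*,\hat\Theta\rangle+\tfrac12\vartheta|\hat\Theta_P|^2\le\tfrac12\sigma^2|Z_{P'}|^2+6\lambda_1b|\hat\Theta| .
\end{equation}
Put $\iota=\langle\Theta^*,\hat\Theta\rangle/|\Theta^*|^2$, and suppose that $|\hat\Theta-\Theta^*|<|\Theta^*|$. Then $0<\iota<2$, $|\hat\Theta|\le2|\Theta^*|$ and $|\hat\Theta_P|\ge\iota|\Theta^*|$. Thus the left side of \eqref{eq:over} is at least $\frac12\iota^2|\Theta^*|^2$. As $|\hat\Theta-\Theta^*|\ge(1-\iota)|\Theta^*|$, we get
\[
|\hat\Theta-\Theta^*|\ge\big(1-\sqrt{6/(j-2)}\big)|\Theta^*|-\sigma|Z_{P'}| .
\]
This is trivial when $|\hat\Theta-\Theta^*|\ge|\Theta^*|$, so it holds for all $\lambda\ge\lambda_1$. Finally, $\E|Z_{P'}|^2\le2sp\le16\pi sb^2\uL^2/L$. For $C_\varepsilon$ large, Markov's inequality shows that the right side of the last display is at least $(1-\varepsilon/2)\sigma\sqrt{8s}\,b\uL$ with probability at least $1-\varepsilon/2$. \qed

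\subsection{Proof of Corollary~\ref{cor:sparse}}
In \eqref{eq:oracle} take $\Gamma=\Gamma^*$, and let $T$ consist of all pairs whose edge carries a change of $\Gamma^*$. For every $\Theta$ we have $\|(U\Theta D)_T\|_{\ell_1}\le b\sqrt s\,|\Theta D|\le b\sqrt{8s}\,|\Theta|$. Hence $\kappa_T^{-2}|T|\le8sb^2$. By Theorem~\ref{th:oracle}(b) and Lemma~\ref{lem:design}, $p+\cE(\mu)\le2ps\le\pi sb^2w^2$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}
For the upper bound, use \eqref{eq:mean} with $\mu=\Lambda(L)$. The remainder is negligible, because
\[
\sigma^2\{p+\cE(\mu)\}\le2\sigma^2pu\le\pi\sigma wV=o(\sigma V\Lambda(L)).
\]

For the lower bound, fix $\varepsilon$ and put $s=(1-\varepsilon)V/\{8\sigma b^2\uL(L)\}$. By Lemma~\ref{lem:design}, $1/(rb)\le\uL(L)/w\le CL^{3/4}$ for large $L$. So $c(1-\varepsilon)uL^{-3/4}\le s\le urb$. Since $u\ge\log M\ge L$, we have $s\to\infty$. Moreover $L'=\log\{M/(sr^2b^2)\}\sim L$, so $\uL(L')\sim\uL(L)$. The signal of Theorem~\ref{th:grid} therefore has variation at most $V$ eventually. For every $\lambda$, its risk is at least $(1-\varepsilon)^3(1-o(1))\sigma V\uL(L)$. Let $\varepsilon\to0$.

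For Gaussian designs, insert $w\le r\sqrt p$, $w_*\ge\sqrt p/b$ and $b\sim1/r\sim\sqrt{2n/\pi}$. Both bounds then have the stated order. When $p/\sqrt L\to\infty$, they give
\[
\frac{\mathcal R(V)}{\sigma V}\sim\sqrt{\frac{\pi p}{2n}}\sqrt{\frac L{8\pi}}=\frac14\sqrt{\frac{pL}n},
\]
which completes the proof. \qed

\end{document}
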